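# How much oversampling does the randomized FEAST algorithm need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin's randomized FEAST algorithm (RFEAST) uses a random left subspace to extract the $s$ eigenpairs inside a contour from a search subspace of dimension $t=s+m$. For one simple eigenpair, a Gaussian left subspace is known to lose only a polynomial factor in accuracy. We show that the loss can be exponential for a well-conditioned eigenspace, and we find the exponent up to a constant factor. Let the left subspace have dimension $t+p$, where $0\le p\le m$, and put $\Psi=s\log(1+m/((p+1)s))$. For every distribution of left subspaces independent of the pencil, every extraction from the projected matrices can magnify a sufficiently small subspace error by $t^{-C}e^{c\Psi}$. For $p\ge1$, a Gaussian left subspace achieves $C\sqrt t\,e^{C\Psi}$ on a class of well-separated pencils containing these examples. We also construct pencils on which RFEAST, run with a small tolerance, passes its stopping test with high probability while omitting a perfectly conditioned eigenvalue.

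## 1. Introduction

In stability analysis and model reduction one often needs the eigenspace of a group of eigenvalues. For non-Hermitian problems this space may be well conditioned even when the individual eigenvectors are not.

We study the generalized eigenvalue problem
$$Ax=\lambda Bx,\qquad A,B\in\mathbb C^{n\times n}.$$
Let $\mathcal K$ be the right deflating subspace of the $s$ eigenvalues inside a contour $\Gamma$. The FEAST algorithm [10] builds a search subspace $\operatorname{span}\{U\}$ of dimension $t=s+m$ that nearly contains $\mathcal K$, and then solves a projected problem. The BFEAST algorithm of Yin, Chan and Yeung [15] projects with the left subspace $\operatorname{span}\{BU\}$.

Yin [14] showed that a random left subspace also recovers the wanted eigenpairs when $\operatorname{span}\{U\}=\mathcal K$. In his experiments the resulting algorithm, RFEAST, converged at the rate of BFEAST but was somewhat less accurate. He suggested that a constant in the error bound accounts for the difference.

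Later results support this view for individual eigenpairs. The classical theory of Jia and Stewart [5] needs a separation hypothesis on the projected problem. Shao [11] removed it for a simple eigenpair, by proving that a Gaussian left subspace preserves the condition numbers up to a factor $O(\sqrt t)$ without oversampling. Nakatsukasa and Tropp [9] instead oversample by a constant factor, so as to obtain a subspace embedding. Zhou and Tisseur [16] determined the oversampling needed to keep the quadratic accuracy of a simple Ritz value on a family of Hermitian matrices. These results do not decide whether an eigenspace needs oversampling.

In this work we show that it does. Give the left subspace $t+p$ dimensions, where $0\le p\le m$, and define
$$\Psi=s\log\Big(1+\frac{m}{(p+1)s}\Big).$$
RFEAST is the case $p=0$. We prove three results.

- If the left subspace is drawn independently of the pencil, any extraction from the projected matrices can turn a subspace error $\delta$ into an error $t^{-C}\min\{1,e^{c\Psi}\delta\}$. BFEAST has error $O(\delta)$ on the same input (Theorem 4.3).
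- For $p\ge1$, a Gaussian left subspace permits the error $C\sqrt t\,e^{C\Psi}\delta$ on the well-separated pencils defined in Section 2 (Theorem 5.2). Thus, when $t\le2s$, polynomial stability on this class takes of the order of $m/\log t$ extra left vectors.
- For small tolerances, the complete RFEAST iteration can stop with a wrong answer, with probability tending to one (Theorem 6.1).

The lower bound builds on the fact, going back to Varah [13], that a Jordan block can have exponentially small separation from a matrix whose eigenvalues are not close to its own. The upper bound uses the corona theorem of Treil and Wick [12], who also discuss Treil's dimension-dependent lower bounds for the matrix corona problem. Reducing an arbitrary sketch to a uniform one by a random rotation is a standard device; see [2] for minimax results on sketched least squares.

Section 2 reviews RFEAST and Section 3 collects the tools. Sections 4 and 5 prove the two bounds, and Section 6 gives the example of false termination.

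We write $\|\cdot\|$ for the spectral norm and $X^+$ for the pseudoinverse. For subspaces with orthogonal projectors $P_{\mathcal X},P_{\mathcal Y}$, we put $\operatorname{dist}(\mathcal X,\mathcal Y)=\|(I-P_{\mathcal Y})P_{\mathcal X}\|$. This is a metric on subspaces of equal dimension. A *Gaussian* matrix has independent standard complex normal entries. The matrix $J_d$ is the nilpotent upper Jordan block of order $d$. A $t\times s$ matrix $X$ has upper $s\times s$ block $X_1$ and lower $m\times s$ block $X_2$. Until Section 6, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2. Introduction to RFEAST

Let $\Gamma$ be the unit circle. A quadrature rule with nodes $z_j\in\Gamma$ and weights $w_j$ defines the filter
$$\tilde f(z)=\sum_{j=1}^q\frac{w_jz_j}{z_j-z}.$$

**Algorithm 1** (RFEAST [14]). Input $A$, $B$, a random $n\times t$ matrix $Y$ and a tolerance $\epsilon$.

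1. Compute an orthonormal basis $U$ of the range of $\sum_jw_jz_j(z_jB-A)^{-1}BY$.
2. Draw a random $n\times t$ matrix $R$.
3. Solve $R^*AUy=\theta R^*BUy$ for the $t$ Ritz pairs $(\theta,x=Uy)$, counted with multiplicity.
4. Accept a pair if $|\theta|<1$ and $\|Ax-\theta Bx\|<\epsilon(\|Ax\|+\|Bx\|)$.
5. If at least $s$ pairs are accepted, stop. Otherwise set $Y=U$ and repeat.

Sections 4 and 5 concern one extraction from a given $U$ with orthonormal columns. There $s,m\ge1$, and $R$ has $N=t+p$ columns.

We call a pencil *well separated* if $\|A\|\le6$, $\|B\|\le1$, and there are unitary matrices $Q=[Q_1,Q_2]$ and $Z=[Z_1,Z_2]$ such that
$$Q^*AZ=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix},\quad Q^*BZ=\begin{bmatrix}B_{11}&B_{12}\\0&B_{22}\end{bmatrix},\quad \|B_{11}^{-1}A_{11}\|\le\tfrac12,\quad\|A_{22}^{-1}\|\le\tfrac12,$$
with leading blocks of order $s$. Then $\mathcal K=\operatorname{span}\{Z_1\}$. The wanted eigenvalues have modulus at most $1/2$, and the others have modulus at least $2$.

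An *extraction rule* is a measurable, possibly randomized, map from $(U,R,R^*AU,R^*BU)$ to a list of at most $\binom ts$ subspaces of $\operatorname{span}\{U\}$, each of dimension $s$. Its cost is unrestricted. The list is long enough to hold the span of every $s$ independent Ritz vectors from Step 3. A lower bound for extraction rules therefore covers every way of selecting Ritz vectors, including selection by true residuals.

## 3. Gaussian matrices and analytic projections

We use four facts about a Gaussian matrix $G$.

**(G1)** If $G$ is $(j+l)\times j$, then
$$\Pr\{\sigma_{\min}(G)^2\le x\}\le\big(e^2(j+l)x/(l+1)^2\big)^{l+1}.$$
Indeed, replacing each factor $(\lambda_i-x)^2$ by $\lambda_i^2$ in the Wishart eigenvalue density bounds the density of $\sigma_{\min}^2$ by $\frac{(j+l)!}{(j-1)!\,l!\,(l+1)!}x^l$; see [1].

**(G2)** If $G$ has $j$ rows and $S$ is fixed, then $\|GS\|\le C(\sqrt j\,\|S\|+\|S\|_F)+u\|S\|$ except with probability $e^{-cu^2}$ [3, Section 10].

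**(G3)** If $G_1,G_2$ are independent Gaussian matrices of order $m$, the eigenvalues of $G_1^{-1}G_2$ form a determinantal process with Hermitian kernel and intensity $m/(\pi(1+|z|^2)^2)$ [6]. Hence the number of eigenvalues in a set has variance at most its mean.

**(G4)** If $G$ has $j$ rows and $\|S^*S-I\|_F\le1/2$, then $GS$ is within total variation distance $\sqrt j\,\|S^*S-I\|_F$ of a Gaussian matrix. This follows from Pinsker's inequality, since the relative entropy of each row is $\operatorname{tr}(S^*S-I)-\log\det S^*S\le\|S^*S-I\|_F^2$.

We also need two results from complex analysis. The first is stated in [12, Theorem 0.2] for the unit disc, and its hypotheses are invariant under affine changes of variable.

**Theorem 3.1** (Treil and Wick [12]). *Let $\Pi(z)$ be a $C^2$ family of orthogonal projectors on a disc, with $\Pi\,\partial\Pi=0$. Suppose a subharmonic function $\varphi$ satisfies $0\le\varphi\le\kappa$ and $\partial\bar\partial\varphi\ge\|\partial\Pi\|^2$. Then there is a holomorphic family of projectors $\mathcal P(z)$ onto the ranges of $\Pi(z)$ with*
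$$\|\mathcal P(z)\|\le1+2\sqrt{(\kappa e^{\kappa+1}+1)\kappa e^{\kappa+1}}\le Ce^{2\kappa}.$$

**Lemma 3.2** (Cartan [7]). *If $\chi$ is a monic polynomial of degree $s$ and $h>0$, then $|\chi(z)|\ge(h/e)^s$ outside finitely many closed discs whose radii sum to at most $2h$.*

The discs may be taken disjoint, because two intersecting discs lie in one whose radius is at most the sum of theirs.

## 4. A lower bound for random left subspaces

We first find directions in which the eigenspace can move while the projected matrices hardly change. We then hide the eigenspace along these directions.

### 4.1. The construction

**Lemma 4.1.** *There is a constant $C_0\ge3$ with the following property. Let $H=4I+G_1^{-1}G_2$, with $G_1,G_2$ as in (G3). Let $1\le\ell\le m/C_0$ and $d\ge1$. With probability at least $0.99$, there is a subspace of dimension $\ell$ on which*
$$\|H^dx\|\le(C_0\ell/m)^{d/4}\|x\|.$$

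*Proof.* Put $r=(C\ell/m)^{1/2}$, which is at most $1$ if $C_0\ge C$. By (G3), the expected number of eigenvalues of $H$ in $|z|\le r$ is at least $mr^2/26^2$. For large $C$, Chebyshev's inequality gives at least $3\ell$ such eigenvalues with probability at least $0.995$.

Next write $H^{-1}=17^{-1/2}G_3^{-1}G_1$, where $G_3=(4G_1+G_2)/\sqrt{17}$ is Gaussian. The $i$th smallest singular value of $G_3$ is at least the smallest singular value of its first $m-i+1$ columns. By (G1), its square is below $\beta i^2/(e^2m)$ with probability at most $\beta^i$. Take $\beta$ small, sum over $i$, and bound $\|G_1\|$ by (G2). With probability at least $0.995$, we get $\sigma_i(H^{-1})\le Cm/i$ for all $i$, where singular values are in decreasing order.

The product inequalities of Weyl and Horn [4] now give
$$r^{-3\ell d}\le\prod_{i\le3\ell}\sigma_i(H^{-d})\le(Cm/\ell)^{\ell d}\,\sigma_\ell(H^{-d})^{2\ell}.$$
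Thus $\sigma_\ell(H^{-d})\ge(cm/\ell)^{d/4}$, which is the assertion. ∎

Let $n_0=s+2m$, and define
$$L=\tfrac14J_s,\qquad M_0=\begin{bmatrix}L&0&0\\0&4I_m&I_m\\0&I_m&4I_m\end{bmatrix}.$$
Let $U$ and $E$ consist of the first $t$ and the first $s$ columns of the identity. Note that $N\le n_0$ and $n_0s\le t^2$.

**Lemma 4.2.** *There is a constant $c_1>0$ such that, whenever $\Psi$ exceeds an absolute constant, the following holds for some integer $k\ge c_1\min\{s,m\}$. If $G$ is an $N\times n_0$ Gaussian matrix, then with probability at least $0.98$ there is a $k$-dimensional space of $t\times s$ matrices $V$ satisfying*
$$\|V\|_F\le Ct^2\|V_2\|_F,\qquad\|G(M_0UV-UVL)\|_F\le C\sqrt t\,e^{-c_1\Psi}\|V\|_F.$$

*Proof.* Put $C_1=512C_0$ and
$$d=\min\Big\{s,\Big\lfloor\frac m{C_1^2(p+1)}\Big\rfloor\Big\},\qquad k=(p+1)d,\qquad u=m/k\ge C_1^2.$$
Since $\Psi\le m/(p+1)$, we have $d\ge1$. If $d=s$, then $\Psi=d\log(1+u)\le2d\log u$. Otherwise $d\ge m/(2C_1^2(p+1))$. In both cases
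$$d\log u\ge c\Psi,\qquad k\ge c\min\{s,m\}.\tag{4.1}$$

Multiply $G$ on the left by a unitary matrix depending only on its first $s$ columns, so that
$$G=\begin{bmatrix}G_{11}&G_{12}&G_{13}\\0&G_{22}&G_{23}\\0&G_{32}&G_{33}\end{bmatrix},$$
with block rows of heights $s,m,p$. The last two block columns remain Gaussian. By (G1) and (G2), $\|G_{11}^{-1}\|$ and $\|G\|$ are at most $C\sqrt t$ with probability at least $0.99$.

Apply Lemma 4.1 to $H=4I+G_{22}^{-1}G_{23}$ with $\ell=2k$. For $x$ in the resulting subspace, set
$$V_2=[0,\dots,0,(4H)^{d-1}x,\dots,4Hx,x].$$
We examine the three block rows of $G(M_0UV-UVL)$.

The second block row is $G_{22}(HV_2-V_2L)$. Its only nonzero column is $\frac14G_{22}(4H)^dx$, whose norm is at most
$$\|G\|(C_1/u)^{d/4}\|x\|\le\|G\|u^{-d/8}\|x\|.$$

The third block row is supported in its last $d$ columns. It vanishes under $pd$ linear conditions on $x$.

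The first block row is $G_{11}(LV_1-V_1L+\Delta)$, where
$$\Delta=G_{11}^{-1}\big(G_{12}(4V_2-V_2L)+G_{13}V_2\big).$$
It vanishes if $(V_1)_{i+1,j}-(V_1)_{i,j-1}=-4\Delta_{ij}$, with out-of-range entries read as zero. These equations are solvable exactly when the main diagonal and every subdiagonal of $\Delta$ sum to zero. Since $\Delta$ is supported in its last $d$ columns, this imposes at most $d$ linear conditions on $x$. Partial sums along the diagonals then give a solution, linear in $x$, with
$$\|V_1\|_F\le4s\|\Delta\|_F\le Ct^2\|V_2\|_F.$$

At least $2k-(p+1)d=k$ dimensions remain. Since $\|x\|\le\|V\|_F$, the lemma follows from (4.1). ∎

### 4.2. The lower bound

The directions in Lemma 4.2 depend on the left subspace, whereas the pencil must be fixed before that subspace is drawn. We handle this by choosing the pencil at random.

**Theorem 4.3.** *There are absolute constants $c_1,C_*>0$ with the following property. Let $s,m\ge1$, $0\le p\le m$, $n\ge t+m$ and $0<\delta\le1$. Let $U$ consist of the first $t$ columns of $I_n$. Fix any distribution of $R\in\mathbb C^{n\times(t+p)}$ and any extraction rule. Then there is a well-separated pencil such that:*

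1. *$B$ is unitary, $\|(zB-A)^{-1}\|\le2$ on $\Gamma$, and $\operatorname{dist}(\mathcal K,\operatorname{span}\{U\})\le\delta$.*
2. *With probability at least $0.9$, every subspace $\mathcal L$ returned by the rule satisfies*
$$\operatorname{dist}(\mathcal K,\mathcal L)\ge\omega:=t^{-C_*}\min\{1,e^{c_1\Psi}\delta\}.$$
3. *The Ritz subspace of BFEAST for its Ritz values inside $\Gamma$ is within $C\delta$ of $\mathcal K$.*

*If $R$ is Gaussian, one may take $B=I$.*

*Proof.* The resolvents of $M_0$ and of $U^*M_0U=\operatorname{diag}(L,4I)$ have norm at most $4/3$ on $\Gamma$. Hence the spectral projector for the interior of $\Gamma$ is Lipschitz, with an absolute constant, on a ball of absolute radius about each of these matrices.

Suppose first that $e^{c_1\Psi}\le t^{C_*}$, so that $\omega\le\min\{\delta,2^{-C_*}\}$. Take $B=I$, and obtain $A$ by conjugating $\operatorname{diag}(M_0,4I)$ with a rotation through $\arcsin\omega$ in the plane of $e_1$ and $e_{t+1}$. Then $\operatorname{dist}(\mathcal K,\operatorname{span}\{U\})=\omega$, and all assertions follow.

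Now suppose $e^{c_1\Psi}>t^{C_*}$, so that Lemma 4.2 applies when $C_*$ is large. Decreasing $\delta$ if necessary, we may assume $\delta\le e^{-c_1\Psi}$. This leaves $\omega$ unchanged, and $\omega\ge\delta$.

*Step 1: a random pencil.* For a small constant $c_2$, put $r=c_2t^{-2}$ and $\sigma=c_2\delta/t$. Draw independently

- $X$ uniformly from the Frobenius ball $\mathcal B_r$ of radius $r$ about $X_0=U^*E$;
- $F$ as $\sigma$ times an $n_0\times s$ Gaussian matrix;
- $T$ from Haar measure on the unitary group of order $n$, or $T=I$ if $R$ is Gaussian.

Working in the first $n_0$ coordinates, define
$$S=I+(UX-E)E^*,\qquad M=SM_0S^{-1}+FX_1^{-1}E^*.$$
Set $A=T\operatorname{diag}(M,4I)$ and $B=T$. Since $SE=UX$ and $Se_j=e_j$ for $j>s$,
$$MUX=UXL+F,\qquad Me_j=M_0e_j\quad(j>s).\tag{4.2}$$

The event $\mathcal E=\{\|F\|_F\le10c_2\delta\}$ has probability at least $0.99$. On this event $\|M-M_0\|\le Cc_2$, which gives the resolvent bound.

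BFEAST solves the eigenproblem of $U^*MU$. When $F=0$, both its Ritz subspace and $\mathcal K$ equal $\operatorname{span}\{UX\}$. On $\mathcal E$, the Lipschitz property therefore puts both within $\delta$ of $\operatorname{span}\{UX\}$, if $c_2$ is small. The pencil is well separated, as one sees by taking $Z$ within $Cc_2$ of $I$ and $Q=TZ$. Thus assertions 1 and 3 hold on $\mathcal E$.

*Step 2: what the rule sees.* Enlarge $\operatorname{span}\{R\}$ to dimension $N$ if necessary, apply $T^*$, and project onto the first $n_0$ coordinates. The result is a uniformly distributed $N$-dimensional subspace of $\mathbb C^{n_0}$, independent of $(X,F)$. Let $W$ be an orthonormal basis of it.

By (4.2), the input of the rule is determined by $T$, $R$ and $\Xi=W^*ME$. So is the linear map
$$\mathcal S_\Xi(V)=W^*(MUV-UVL).$$
Call $\Xi$ *ambiguous* if there is a $k$-dimensional space $\mathcal V$ on which
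$$\|V\|_F\le C_2t^2\|V_2\|_F,\qquad\|\mathcal S_\Xi(V)\|_F\le C_2t\,e^{-c_1\Psi}\|V\|_F.\tag{4.3}$$
We claim that this has probability at least $0.95$, for a constant $C_2$ independent of the small constant $c_2$.

Realize $\operatorname{span}\{W\}$ as $\operatorname{span}\{G^*\}$, with $G$ Gaussian and independent of $(X,F)$. By (G1), with probability at least $0.99$ we have $\|W^*v\|\le C\sqrt t\,\|Gv\|$ for all $v$. By (G4), given $X$, the matrix $GS$ is within total variation distance $3r\sqrt N\le0.01$ of a Gaussian matrix.

Apply Lemma 4.2 to $GS$. For $V^0$ in the space it provides, put $V=V^0+(X-X_0)V^0_1$. Then $UV=SUV^0$, and
$$MUV-UVL=S(M_0UV^0-UV^0L)+FV_1^0.$$
Moreover, $\|V-V^0\|_F\le r\|V^0\|_F\le\frac12\|V_2^0\|_F$. On $\mathcal E$ these relations give (4.3). The exceptional probabilities sum to at most $0.05$, proving the claim.

*Step 3: the density is nearly flat along $\mathcal V$.* Condition on $T$, $R$ and the internal randomness of the rule. By (4.2), $\mathcal S_\Xi(X)=W^*F$ is $\sigma$ times a Gaussian matrix, independent of $X$. For fixed $X$, the affine map $\Xi\mapsto\mathcal S_\Xi(X)$ has linear part $\Xi\mapsto\Xi X_1$. Hence $(X,\Xi)$ has density
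$$g(X,\Xi)=\frac{\mathbf 1_{\mathcal B_r}(X)}{\operatorname{vol}\mathcal B_r}\,\frac{|\det X_1|^{2N}}{(\pi\sigma^2)^{Ns}}\exp\big(-\|\mathcal S_\Xi(X)\|_F^2/\sigma^2\big).$$

Put $\eta=c_3t^{-4}e^{c_1\Psi}\delta$, with the constant $c_3$ so small that
$$\eta\le\frac r{2ts},\qquad\eta\le\frac1{4Ns},\qquad C_2t\,e^{-c_1\Psi}\eta\le\frac\sigma{\sqrt{Ns}}.$$
Let $\alpha=1/(Ns)$. Let $g'$ be the probability density obtained from $g$ by replacing $r$ with $r+\eta$ and $\sigma^2$ with $(1+\alpha)\sigma^2$. If $\Xi$ is ambiguous, $V\in\mathcal V$ and $\|V\|_F\le\eta$, then
$$g(X,\Xi)\le e^4g'(X+V,\Xi).\tag{4.4}$$
Indeed, the volumes contribute at most $(1+\eta/r)^{2ts}\le e$. The determinants contribute at most $(1+2\eta)^{2Ns}\le e$, and the Gaussian normalizations contribute $(1+\alpha)^{Ns}\le e$. The last factor $e$ comes from
$$\frac{\|x+y\|_F^2}{1+\alpha}\le\|x\|_F^2+\frac{\|y\|_F^2}\alpha,$$
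with $x=\mathcal S_\Xi(X)$ and $y=\mathcal S_\Xi(V)$.

*Step 4: the list covers little volume.* Fix an ambiguous $\Xi$. For each $\mathcal L$ in the corresponding list, put
$$\Omega_{\mathcal L}=\{X\in\mathcal B_r:\operatorname{dist}(\operatorname{span}\{UX\},\mathcal L)\le2\omega\}.$$
Suppose that $X$ and $X+V$ lie in $\Omega_{\mathcal L}$, with $V\in\mathcal V$. Let $\Theta=X_2X_1^{-1}$, so that $\|\Theta\|\le2r$. The matrix $[-\Theta,I]$ annihilates $X$, and the spans of $X$ and $X+V$ are within $4\omega$. Therefore
$$\|V_2-\Theta V_1\|_F=\|[-\Theta,I](X+V)\|_F\le C\sqrt s\,\omega.$$
By (4.3), $\|\Theta V_1\|_F\le\frac12\|V_2\|_F$ for small $c_2$. Hence $\|V\|_F\le Ct^3\omega$.

Let $\Omega_\Xi$ be the union of the sets $\Omega_{\mathcal L}$, and let $V$ be uniform in the ball of radius $\eta$ in $\mathcal V$. For every $X'$, the diameter bound just proved gives
$$\Pr\{X'-V\in\Omega_\Xi\}\le\binom ts\Big(\frac{Ct^3\omega}\eta\Big)^{2k}\le t^{k/c_1}(Ct^{7-C_*})^{2k}\le10^{-4}$$
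when $C_*$ is large. Here we used $\binom ts\le t^{\min\{s,m\}}$ and $t\ge2$. Averaging (4.4) over $V$ yields
$$\int_{\Omega_\Xi}g(X,\Xi)\,dX\le10^{-4}e^4\int g'(X',\Xi)\,dX'.$$

Integrate over ambiguous $\Xi$ and remove the conditioning. Together with Step 2, this shows that some listed subspace is within $2\omega$ of $\operatorname{span}\{UX\}$ with probability at most $0.06$. On $\mathcal E$, a subspace within $\omega$ of $\mathcal K$ is within $\omega+\delta\le2\omega$ of $\operatorname{span}\{UX\}$. Since $0.06/0.99<0.1$, some fixed $(T,X,F)$ in $\mathcal E$ satisfies assertion 2. ∎

For the sizes $t=\lceil1.2s\rceil$ and $t=\lceil1.5s\rceil$ used in [14], and $p=0$, we have $\Psi\ge s\log1.2$. The search subspace can then contain $\mathcal K$ to accuracy $e^{-cs}$, while no $s$ Ritz vectors of RFEAST span it to accuracy better than $t^{-C}$. The gap between RFEAST and BFEAST can thus be exponential, whatever the distribution of $R$.

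## 5. A matching upper bound

We now show that $\Psi$ is the right exponent. The main step is to prove that a Gaussian projection preserves separation up to a factor $Ce^{C\Psi}$, simultaneously for all candidates for the wanted block.

**Lemma 5.1.** *Let $K(z)=K_0-zK_1$ have $m$ columns, with $\|K_1\|\le1$ and $\|K(z)y\|\ge\|y\|$ for all $y$ and all $|z|\le1$. Let $G$ be Gaussian with $m+p$ rows, where $1\le p\le m$. With probability at least $0.95$,*
$$\|V\|\le Ce^{C\Psi}\|G(K_0V-K_1V\Lambda)\|$$
*for all $V\in\mathbb C^{m\times s}$ and all $\Lambda\in\mathbb C^{s\times s}$ with $\|\Lambda\|\le1/2$.*

*Proof.* Put $P(z)=GK(z)$ and $\nu=m/p\ge1$. Consider the triples $(z,\operatorname{span}\{y\},G)$ with $y\neq0$, $GK(z)y=0$ and $z$ near the closed unit disc. They form a complex manifold whose dimension is $p$ less than that of the space of matrices $G$. So, almost surely, $P(z)$ has full column rank on the closed unit disc. The projector $\Pi=PP^+$ is then smooth, and
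$$\partial\Pi=(I-\Pi)P'P^+.$$

*Step 1: moments.* Fix $z$ and take a thin QR factorization $K(z)=Q_zT_z$. Then $\|T_z^{-1}\|\le1$, the matrix $G_1=GQ_z$ is Gaussian, and $P^+=T_z^{-1}G_1^+$. Since $(I-\Pi)GQ_z=0$, the conditional law of $\|\partial\Pi\|$ given $G_1$ is that of
$$\|G_2(I-Q_zQ_z^*)K_1T_z^{-1}G_1^+\|,$$
where $G_2$ is an independent Gaussian matrix with only $p$ rows.

As $p\ge1$, (G1) gives $\mathbb E\|G_1^+\|^3\le C(\sqrt m/p)^3$. Also, $\|G_1^+\|_F^2$ is the sum of the inverse squared distances from each column of $G_1$ to the span of the others. Each distance is distributed as the length of a Gaussian vector in $\mathbb C^{p+1}$. By (G1), each of the $m$ terms has $L^{3/2}$ norm at most $C/p$. Using (G2), we conclude that
$$\mathbb E\|\partial\Pi\|^3\le C\nu^{3/2},\qquad\mathbb E\|P^+\|^2\le C\nu.$$
By Markov's inequality, with probability at least $0.95$ the area integrals satisfy
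$$\int_{|z|<1}\|\partial\Pi\|^3\le C\nu^{3/2},\qquad\int_{|z|<1}\|P^+\|^2\le C\nu.\tag{5.1}$$
The rest of the proof is deterministic.

*Step 2: local left inverses.* Let $\mathcal D$ be a disc of radius $\varrho$ inside the unit disc. For $z\in\mathcal D$, put
$$\psi(z)=\frac2\pi\int_{\mathcal D}\|\partial\Pi(w)\|^2\log\frac{2\varrho}{|z-w|}\,d^2w.$$
Hölder's inequality and (5.1) give $0\le\psi\le\kappa:=C\nu\varrho^{2/3}$. The density $\|\partial\Pi\|^2$ is Lipschitz. Thus $\varphi=\kappa-\psi$ is $C^2$ and satisfies $\partial\bar\partial\varphi=\|\partial\Pi\|^2$.

Take $\mathcal P$ from Theorem 3.1 and put $\Phi=P^+\mathcal P$, as in Nikolski's lemma [12, Lemma 0.1]. Then $\Phi P=I$. The function $\Phi$ is holomorphic, because $P\Phi=\mathcal P$ and $P$ has local holomorphic left inverses. Apply the mean value inequality to the subharmonic function $\|\Phi\|^2$ and use (5.1). On the concentric disc of radius $3\varrho/4$, we obtain
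$$\|\Phi(z)\|\le C\varrho^{-1}\sqrt\nu\,\exp(C\nu\varrho^{2/3}).\tag{5.2}$$

*Step 3: a contour integral.* Put $F=G(K_0V-K_1V\Lambda)$. Since $F=P(z)V+GK_1V(zI-\Lambda)$,
$$V=\frac1{2\pi\sqrt{-1}}\oint\Phi(z)F(zI-\Lambda)^{-1}dz.\tag{5.3}$$
The contour may be the boundary of any disjoint discs that contain the spectrum of $\Lambda$ in their interiors. A different holomorphic left inverse $\Phi$ may be used on each disc.

Suppose $s\ge\nu$. Take $\varrho=1$ and the contour $|z|=3/4$. Then (5.2) and (5.3) give $\|V\|\le Ce^{C\nu}\|F\|$. This suffices, since $\Psi\ge s\log(1+\nu/(2s))\ge\nu/4$.

Suppose instead $s<\nu$. Apply Lemma 3.2 to $\chi(z)=\det(zI-\Lambda)$ with $h=(s/\nu)^{3/2}/12$. Take the discs disjoint, and discard those containing no eigenvalue. Each remaining centre has modulus at most $1/2+2h$, so the concentric disc of radius $\varrho=4h$ lies in the unit disc. Also $\nu\varrho^{2/3}\le s$. On the boundaries of the Cartan discs,
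$$\|(zI-\Lambda)^{-1}\|\le\frac{\|zI-\Lambda\|^{s-1}}{|\chi(z)|}\le\Big(\frac{3e}{2h}\Big)^s.$$
These boundaries have total length at most $4\pi h$. Hence (5.2) and (5.3) give
$$\|V\|\le\sqrt\nu\,(C\nu/s)^{3s/2}\|F\|.$$
Since $\nu/s>1$ and $e^\Psi\ge(1+\nu/(2s))^s\ge\nu/2$, the factor is at most $Ce^{C\Psi}$. ∎

**Theorem 5.2.** *Let the pencil be well separated, and let $\operatorname{dist}(\mathcal K,\operatorname{span}\{U\})\le\delta$. Let $R$ be an independent Gaussian $n\times(t+p)$ matrix, where $1\le p\le m$. Choose $X\in\mathbb C^{t\times s}$ and $\Lambda\in\mathbb C^{s\times s}$ to minimize*
$$\|R^*AUX-R^*BUX\Lambda\|\quad\text{subject to}\quad X^*X=I,\quad\|\Lambda\|\le\tfrac12.\tag{5.4}$$
*Then, with probability at least $0.9$,*
$$\operatorname{dist}(\mathcal K,\operatorname{span}\{UX\})\le C\sqrt t\,e^{C\Psi}\delta.$$

*Proof.* We may assume $\delta<1$. Change the bases $U$ and $Z_1$ to principal vectors, which does not affect the statement. Replacing the first $s$ columns of $U$ by $Z_1$ gives a matrix $\widehat U=[Z_1,Z_2W]$ with orthonormal columns and $\|U-\widehat U\|\le\sqrt2\,\delta$.

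By (G2), with probability at least $0.95$ both $R^*A(U-\widehat U)$ and $R^*B(U-\widehat U)$ have norm at most $C\sqrt t\,\delta$. With $\widehat U$ in place of $U$, the objective in (5.4) vanishes at $X=[I,0]^*$ and $\Lambda=B_{11}^{-1}A_{11}$. The actual minimizer therefore satisfies
$$\|R^*(A\widehat UX-B\widehat UX\Lambda)\|\le C\sqrt t\,\delta.$$

Let $\Omega$ be an orthonormal basis of the orthogonal complement of $\operatorname{span}\{R^*Q_1\}$. The matrices $R^*Q_1$ and $R^*Q_2$ are independent, so $G=\Omega^*R^*Q_2$ is Gaussian with $m+p$ rows. Multiplying the last residual by $\Omega^*$ gives
$$\|G(A_{22}WX_2-B_{22}WX_2\Lambda)\|\le C\sqrt t\,\delta.$$
Lemma 5.1 applies to $K(z)=(A_{22}-zB_{22})W$ and yields $\|X_2\|\le C\sqrt t\,e^{C\Psi}\delta$. Finally, $\operatorname{dist}(\mathcal K,\operatorname{span}\{UX\})\le\|X_2\|+\sqrt2\,\delta$. ∎

Theorems 4.3 and 5.2 concern the same class of pencils. For $1\le p\le m$, they place the best possible worst-case loss between $t^{-C}e^{c\Psi}$ and $C\sqrt t\,e^{C\Psi}$. When $t\le2s$, the exponent $\Psi$ is comparable to $m/p$, so the loss can be made polynomial in $t$ if and only if $p=\Omega(m/\log t)$. We make no claim about the cost of the nonconvex problem (5.4).

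## 6. An example of false termination

In Theorem 4.3 the search subspace is prescribed. Here we run all of Algorithm 1 from its random start. The experiments in [14] identify spurious Ritz pairs by their large residuals, and the next theorem shows that this can fail.

Assume that the weights $w_j$ are positive with sum one, and that $\tilde f(\bar z)=\overline{\tilde f(z)}$. The Gauss–Legendre rule of [14] has these properties. Since $\tilde f(0)=1$ and $\tilde f$ is not constant, there are points $\lambda\ne0$ inside $\Gamma$ with $|\tilde f(\lambda)|<1$.

**Theorem 6.1.** *Fix such a rule, such a point $\lambda$, and $\alpha>1$. For every sufficiently small $\epsilon$, there are $s=O(\log(1/\epsilon))$, $t=\lceil\alpha s\rceil$ and $n=O(s^4)$ with the following property. Given any joint distribution of full-rank starting and left matrices, there is a pencil such that:*

1. *$B$ is unitary, $s$ eigenvalues lie inside $\Gamma$, and the resolvent is bounded on $\Gamma$ independently of $\epsilon$.*
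2. *$\lambda$ is a simple eigenvalue of $B^{-1}A$ with condition number one.*
3. *With probability $1-o(1)$ as $\epsilon\to0$, Algorithm 1 stops within $s$ iterations, and no accepted Ritz value is within $|\lambda|/2$ of $\lambda$.*

*Proof.* Constants may now depend on the rule, on $\lambda$ and on $\alpha$. We write $\mathrm{poly}$ for a quantity bounded by a fixed power of $t$. All random estimates below hold with probability $1-o(1)$.

Since $\operatorname{Re}(z_j/(z_j-\lambda))>1/2$, we have $|\tilde f(\lambda)|>1/2$. Choose $\gamma\in[1,2]$ with $\rho:=|\tilde f(4+\sqrt{-1}\gamma)|>0$, and note that $\rho\le1/3$. Fix
$$\rho<\beta_0<\beta_1<\beta_2<\beta_3:=\rho/|\tilde f(\lambda)|<1.$$
Since $\|\tilde f(aJ_d)-I\|\le a/(1-a)$, there is an $a\in(0,|\lambda|/4]$ with $\|\tilde f(aJ_d)^{-1}\|\le\beta_0/\rho$ for all $d$.

Put $d=\lceil\log\epsilon/\log\beta_2\rceil$ and $s=d+1$, so that $\epsilon$ is comparable to $\beta_2^d$. Define
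$$M=\operatorname{diag}(aJ_d,\lambda,D),\qquad D=4I+\sqrt{-1}\gamma\Sigma,\qquad\Sigma=\operatorname{diag}(I_{t^4},-I_{t^4}).$$
The matrix $\tilde f(D)/\rho$ is unitary.

Take $A=TMT'$ and $B=TT'$, with $T,T'$ independent Haar unitary matrices. Assertions 1 and 2 hold, and it suffices to prove assertion 3 on average over $T,T'$. Only the ranges of the starting and left matrices matter. After a change of coordinates, we may therefore assume that the pencil is $(M,I)$, and that $Y$ and the left matrix $G^*$ of iteration $d$ are independent and Gaussian.

*Step 1: $\lambda$ is not found by iteration $d$.* Suppose that $(\theta,x)$ is accepted at iteration $k\le d$, with $\|x\|=1$ and $|\theta|\ge2a$. Then the components of $x$ in the first and third blocks have norm $O(\epsilon)$, so $|x_s|\ge1/2$.

On the other hand, $x=\tilde f(M)^kYv$ for some $v$. By (G1) and (G2), the smallest singular value of the last $2t^4$ rows of $Y$ exceeds the norm of its first $s$ rows. So the third component of $x$ has norm at least $\beta_3^k|x_s|\ge\beta_3^d/2$. This is a contradiction, since $\beta_3>\beta_2$. Every value accepted up to iteration $d$ thus satisfies $|\theta|<2a\le|\lambda|/2$.

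*Step 2: the search subspace at iteration $d$.* Multiply $Y$ on the right by a unitary matrix, depending only on its first $s$ rows, so that these rows become $[Y_{11},0]$. By (G1), $\|Y_{11}^{-1}\|\le\mathrm{poly}$. The search subspace then has a basis
$$U=\begin{bmatrix}I_s&0\\\Theta&W\end{bmatrix},\qquad\Theta=\tilde f(D)^dY_{21}Y_{11}^{-1}\operatorname{diag}(\tilde f(aJ_d),\tilde f(\lambda))^{-d},$$
where $W$ is a uniformly distributed matrix with $m$ orthonormal columns. The first $d$ columns of $\Theta$ have norm at most $\mathrm{poly}\cdot\beta_0^d$. The last has norm at most $\mathrm{poly}\cdot\beta_3^d$.

Put $r=a\beta_1$ and
$$K(z)=(M-zI)U,\qquad\widehat K(z)=\operatorname{diag}(I_d,\lambda-z,(D-zI)W).$$
Let $K^-(z)$ be $K(z)$ without its first column. For $|z|\le r$, the singular values of $\widehat K(z)$ and $K^-(z)$ are bounded below by a positive constant. For the Jordan block, this uses $\|(aJ_d-zI)v\|\ge(a-r)\|v\|$ when $v_1=0$.

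We claim that
$$\min_{|z|=r}\sigma_{\min}(G\widehat K(z))\ge t^{-2},\qquad\min_{|z|\le r}\sigma_{\min}(GK^-(z))\ge t^{-2}.\tag{6.1}$$
By (G2), both functions are $C\sqrt t$-Lipschitz. Nets of spacing $t^{-5/2}$ on the circle and on the disc have $O(t^{5/2})$ and $O(t^5)$ points. By (G1), a value below $Ct^{-2}$ at one point has probability $O(t^{-3})$ and $O(t^{-6})$, respectively. A union bound proves (6.1).

*Step 3: at least $s$ Ritz values lie in $|z|<r$.* On $|z|=r$ we have $\|(aJ_d-zI)^{-1}\|\le C\beta_1^{-d}$. Hence
$$K(z)\operatorname{diag}((aJ_d-zI)^{-1},I)-\widehat K(z)$$
is exponentially small in $d$. By (6.1) and the argument principle, $\det GK(z)$ has exactly $d$ more zeros in the disc than $\det G\widehat K(z)$.

Eliminating the first $s$ columns shows that the latter zeros are those of
$$\det\big((4-z)G'W+\gamma\sqrt{-1}\,G'\Sigma W\big),$$
where $G'$ is Gaussian with $m$ rows and independent of $W$. Since $\Sigma$ is unitary with trace zero, each entry of $W^*\Sigma W$ has second moment $O(t^{-4})$. By (G4), $G'[W,\sqrt{-1}\,\Sigma W]$ is within total variation distance $o(1)$ of a Gaussian matrix. By (G3) and Chebyshev's inequality, at least $cm$ of these zeros lie in $|z|<r$. The disc therefore contains at least $d+cm\ge s$ Ritz values.

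*Step 4: all these Ritz pairs are accepted.* For $|\theta|\le r$, put
$$y(\theta)=(1,\theta/a,\dots,(\theta/a)^{d-1},0,\dots,0)^T.$$
Then $\|K(\theta)y(\theta)\|\le\beta_1^d+\mathrm{poly}\cdot\beta_0^d\le2\beta_1^d$.

Suppose $GK(\theta)y=0$ with $y\ne0$. By (6.1), $y_1\ne0$, so we may take $y_1=1$. The vector $y-y(\theta)$ has first entry zero, and (6.1) gives
$$\|y-y(\theta)\|\le t^2\|GK(\theta)y(\theta)\|\le\mathrm{poly}\cdot\beta_1^d.$$
Thus $x=Uy$ satisfies $\|x\|\ge1$ and $\|Mx-\theta x\|\le\mathrm{poly}\cdot\beta_1^d<\epsilon$. The algorithm stops at iteration $d$ at the latest, and Step 1 shows that it omits $\lambda$. ∎

The random left subspace scatters spurious Ritz values across the plane. Some fall in the pseudospectrum [8] of the Jordan block, where they acquire tiny residuals and are counted in place of $\lambda$.

## 7. Conclusions

A random left subspace recovers the wanted eigenspace exactly when the search subspace equals it. When the search subspace is larger and inexact, the extraction can be exponentially unstable, and no other pencil-independent distribution removes this. On well-separated pencils, the best loss with $1\le p\le m$ extra left vectors is $e^{\Theta(\Psi)}$, up to powers of $t$.

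Our examples have well-conditioned eigenspaces but contain ill-conditioned eigenvalues, so they are consistent with Shao's theorem [11]. We have not optimized the constants, and Theorem 6.1 is asymptotic in the tolerance. The sharp constant multiplying $\Psi$ remains open.
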